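\documentclass[9pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{The Price of Distributed Locking for Parallel Real-Time Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed locking protocol, such as the DPCP or DPCP-p, executes all requests to a global resource on one designated processor. For sequential tasks with one critical section per job, this restriction is known to cost only a constant speedup. This paper determines its cost for parallel tasks up to a logarithmic factor. We consider sporadic implicit-deadline DAG tasks with non-nested critical sections on $m$ processors. We prove that every distributed protocol, with any scheduler and any partitioning, needs speedup $\Omega(\sqrt{m/\log m})$. Conversely, every feasible task set has a table-driven distributed scheduler at speed $O(\sqrt{m\log m/\log\log m})$, whatever the numbers of tasks, resources and requests. The table may have exponential size. We also prove that shared resources raise the speedup factor of federated scheduling from a constant to $\Omega(m/\log m)$ under every locking protocol. Both lower bounds use exponentially spread periods. If the ratio between periods is polynomial in $m$, the cost of distributed locking is $\Theta(\log m/\log\log m)$.
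\end{abstract}

\section{Introduction}
A multiprocessor locking protocol has to decide where critical sections run. They can run locally, on a processor of the requesting task~\cite{mpcp}, or remotely, on a processor to which the resource has been bound in advance. The Distributed Priority Ceiling Protocol (DPCP)~\cite{dpcp} takes the second approach. It performs well in schedulability studies~\cite{b13}, and it has theoretical support. For sequential tasks with at most one critical section per job, Resource-Oriented Partitioned (ROP) scheduling has speedup factor $11-6/(m+1)$ on $m$ processors~\cite{rop}, later improved to $6$~\cite{rop6}.

Yang et al.~\cite{dpcpp} asked whether the benefit of remote execution carries over to parallel tasks. They designed DPCP-p, which combines remote execution with federated scheduling~\cite{li}, and supported it with a response-time analysis and experiments. They gave no speedup factor. So far as we know, it has remained open whether \emph{any} distributed protocol has a guarantee like that of ROP for parallel tasks.

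This paper shows that none has, and determines the worst-case loss to be $m^{1/2+o(1)}$. All results concern sporadic implicit-deadline Directed Acyclic Graph (DAG) tasks with non-nested critical sections, and overheads are ignored.
\begin{itemize}
\item Distributed locking needs speedup $\Omega(\sqrt{m/\log m})$ (Theorem~\ref{thm:lower}). The task set consists of one fork-join task and sequential tasks with a single critical section each. If every resource may be bound to $d$ processors, the bound drops only by a factor $d$.
\item Federated scheduling needs speedup $\Omega(m/\log m)$, wherever critical sections are executed (Theorem~\ref{thm:fed}). In particular, this holds for every federated extension of DPCP-p to light tasks. Without shared resources, speedup $2$ suffices~\cite{li}.
\item Speedup $O(\sqrt{m\log m/\log\log m})$ suffices for distributed locking (Theorem~\ref{thm:upper}). This is an existence result. The scheduler follows a precomputed table of possibly exponential size, and it is not federated.
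\item If the ratio of the largest to the smallest period is polynomial in $m$, the speedup needed for distributed locking is $\Theta(\log m/\log\log m)$ (Theorem~\ref{thm:ratio}).
\end{itemize}

The last item is what a balls-into-bins argument predicts: under a random binding, many concurrent requests rarely meet on one processor. The prediction fails in general because rare delays can be amplified. A job that falls behind loses its alignment with tasks of shorter period. It is then blocked by them and falls further behind. Our lower bounds repeat this effect over many time scales, using exponentially large periods and DAGs. Our upper bound limits the total amplification by charging it to utilization.

\section{System Model and Terminologies}
\label{sec:model}
A finite task set $\tau=\{\tau_1,\dots,\tau_n\}$ runs on $m\ge2$ identical processors. We write $\log$ for $\log_2$, $z_+$ for $\max(z,0)$, and $|I|$ for the length, or measure, of a set $I$ of times.

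\noindent\textbf{Parallel Tasks.}
Task $\tau_i$ is given by a DAG and a period $T_i$. Its jobs arrive at least $T_i$ apart, and each must finish within $T_i$ of its arrival. Every vertex $v$ has a Worst-Case Execution Time (WCET) $C_v>0$. It runs on one processor at a time and only after its predecessors have finished. The WCETs of $\tau_i$ sum to $C_i$. The task is \emph{heavy} if $C_i>T_i$ and \emph{light} otherwise. A \emph{fork-join} task is a series of sets of independent vertices, in which every vertex of a set precedes every vertex of the next set.

\noindent\textbf{Shared Resources.}
A vertex is either non-critical or a critical section on one resource. Code with several requests is represented by a chain of vertices, so the positions of the requests are part of the task description. A critical section \emph{holds} its resource from its first instant of execution until it completes, even while preempted. The holding intervals of a resource must be disjoint. A resource is \emph{global} if at least two tasks use it.

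\noindent\textbf{Scheduling.}
A schedule may preempt and migrate vertices, finitely often in bounded time. A task set is \emph{feasible} if every legal arrival sequence has a schedule that meets all deadlines on $m$ unit-speed processors. We study two restrictions.
\begin{itemize}
\item A schedule is \emph{$d$-distributed} if every global resource has a fixed set of at most $d$ processors, its \emph{homes}, on which all its critical sections execute. For $d=1$ we say \emph{distributed}.
\item A schedule is \emph{federated} if some tasks own pairwise disjoint clusters of processors, to which their non-critical vertices are confined, and every other task executes at most one non-critical vertex at a time. Critical sections may execute anywhere.
\end{itemize}
DPCP-p obeys both restrictions. The \emph{speedup} of a restriction is the infimum of the speeds $s$ at which every feasible task set has an online scheduler that obeys the restriction and meets all deadlines. Our lower bounds also hold for schedulers that know all arrivals in advance.

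We always measure time so that processors have unit speed. Thus ``at speed $s$'' means that all periods and deadlines are multiplied by $s$. All our schedulers come from the following standard observation.

\begin{lemma}
\label{lem:table}
Consider a periodic schedule of copies of vertices that respects mutual exclusion. Suppose that, for each $\tau_i$, every interval of length $sT_i$ contains complete executions of copies of all vertices of $\tau_i$, in an order that respects its edges. Then an online scheduler meets all deadlines at speed $s$, executing each vertex only where its copies execute.
\end{lemma}
\begin{proof}
A job of $\tau_i$ that arrives at time $t$ uses the slots of such copies in $[t,t+sT_i)$. These intervals are disjoint for different jobs of $\tau_i$, so no copy is used twice. Unused slots stay idle, as does the time saved by a vertex that completes early.
\end{proof}

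\section{Lower Bounds on Speedup}
\label{sec:lower}
We first build a device that amplifies delays, and then apply it to both restrictions. Fix an integer speed $s\ge1$. The integer $K$ and the even integer $B$ are chosen later.

\subsection{Clocks and Gadgets}
For $k=1,\dots,K$, \emph{clock} $k$ is a task with period $2B^k$. Its only vertex is a critical section of length $B^k/2$ on a resource $\ell_k$. A \emph{$k$-probe} is a critical section of length $1/(4K)$ on $\ell_k$.

A \emph{gadget of rank $0$}, or \emph{burst}, is a set of independent vertices of length $1/2$ that use none of $\ell_1,\dots,\ell_K$. Given gadgets $\Gamma_1,\dots,\Gamma_B$ of rank $k-1$, the gadget $[\Gamma_1,\dots,\Gamma_B]$ of rank $k$ is the series composition
\[
\pi,\Gamma_1,\pi,\Gamma_2,\dots,\pi,\Gamma_{B/2},\pi,\Gamma_{B/2+1},\Gamma_{B/2+2},\dots,\Gamma_B,
\]
where each of the $B/2+1$ symbols $\pi$ is a new $k$-probe. Every gadget is a fork-join DAG.

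\begin{lemma}
\label{lem:reference}
Let each clock $k$ run on a processor of its own during the second half of every interval $[jB^k,(j+1)B^k)$. Consider a gadget of rank $K$ whose bursts have at most $w$ vertices, no two of which use the same resource. It can be executed on $w$ further processors in any interval $[jB^K,(j+1)B^K)$, without violating mutual exclusion.
\end{lemma}
\begin{proof}
Give the $B^K$ bursts consecutive unit slots, and run each burst in the middle half of its slot. A sub-gadget $[\Gamma_1,\dots,\Gamma_B]$ of rank $k$ then occupies an interval $[j'B^k,(j'+1)B^k)$. Put the probe in front of $\Gamma_i$, for $i\le B/2$, in the first quarter of the first slot of $\Gamma_i$. Put the last probe in the last quarter of the last slot of $\Gamma_{B/2}$. Each quarter receives at most one probe per rank, so its probes fit in precedence order. All $k$-probes run while clock $k$ is idle.
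\end{proof}

Now release all tasks periodically from time $0$ at speed $s$, so that clock $k$ has period $2sB^k$. Let every vertex execute for its WCET. Fix a schedule that meets all deadlines, and fix a job whose DAG is a gadget. A gadget of rank $k$ is \emph{$\rho$-slow} if each of its copies in this job takes time at least $\rho B^k$ from its start to its completion.

Let $\Gamma^+$ be the result of applying the step $\Gamma\mapsto[\Gamma,\dots,\Gamma]$ exactly $32s$ times.

\begin{lemma}
\label{lem:amplify}
If $\Gamma$ is $\rho$-slow and $16s\le\rho\le B/8$, then $\Gamma^+$ is $2\rho$-slow.
\end{lemma}
\begin{proof}
We show that one step turns a $\sigma$-slow gadget of rank $k-1$, with $16s\le\sigma\le B/4$, into a $(\sigma+\sigma/(32s))$-slow gadget.

Consider a copy of the new gadget. Let $I$ be the interval from the completion of its first $k$-probe to the start of its last one. There are $B/2$ \emph{gaps} between consecutive $k$-probes. Each contains a copy of the old gadget and has length at least $\sigma B^{k-1}$. Hence $|I|\ge\sigma B^k/2$, and the number of complete periods of clock $k$ in $I$ is at least
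\[
\frac{|I|}{2sB^k}-2\ge\frac{\sigma}{4s}-2\ge\frac{\sigma}{8s}.
\]
In each of these periods the clock holds $\ell_k$ for an interval of length at least $B^k/2$. By mutual exclusion, this interval lies within a gap. Since $\sigma B^{k-1}\le B^k/4$, a gap with $j\ge1$ such intervals has length at least
\[
jB^k/2\ge\sigma B^{k-1}+jB^k/4 .
\]
Summing over the gaps gives $|I|\ge\sigma B^k/2+\sigma B^k/(32s)$. The last $B/2$ copies of the old gadget take a further $\sigma B^k/2$, which proves the claim.

A step never decreases the guaranteed slowness. While this value is below $2\rho\le B/4$, the claim shows that each step increases it by at least $\rho/(32s)$. Thus $32s$ steps suffice.
\end{proof}

\subsection{Distributed Locking}
Under any binding, some burst has all its resources on the same homes. However, that burst is a tiny part of the job, and we do not know which one it is. We therefore place all candidate bursts at the leaves of a binary tree. Joining two subtrees halves the slowness, and Lemma~\ref{lem:amplify} restores it.

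\begin{theorem}
\label{thm:lower}
Let $s,d\ge1$ be integers with $m\ge4300\,s^2d^2\lceil\log m\rceil$. There is a feasible task set that has no $d$-distributed schedule meeting all deadlines at speed $s$ under synchronous periodic arrivals. It consists of one fork-join task and tasks with a single vertex each. Hence $d$-distributed locking needs speedup $\Omega(d^{-1}\sqrt{m/\log m})$.
\end{theorem}
\begin{proof}
\emph{The task set.} Let
\[
a=64sd,\quad D=2da\lceil\log m\rceil,\quad K=(32s+1)D,
\]
and $B=128s$. Take a \emph{pool} of $am^d$ resources other than $\ell_1,\dots,\ell_K$. Each $a$-element subset of the pool defines a burst with one critical section on each of its resources. The number of these bursts is
\[
\binom{am^d}{a}\le(\mathrm{e}m^d)^a\le m^{2da}\le2^D .
\]
Label the leaves of a complete binary tree of depth $D$ with them, so that each occurs at least once. If the children of a node have labels $\Gamma$ and $\Gamma'$, label the node with
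\[
[\Gamma,\dots,\Gamma,\Gamma',\dots,\Gamma']^+,
\]
using $B/2$ copies of each. The label of the root has rank $K$. It is the DAG of the \emph{main task}, whose period is $4B^K$.

Add the $K$ clocks. For each pool resource, also add a \emph{pool task} with period $4B^K$ and one critical section of length $B^K/(am^d)$ on that resource. All resources are now global.

\emph{Feasibility.} Run the clocks as in Lemma~\ref{lem:reference}. In each cycle of length $2B^K$, run the main task on $a$ processors during the first half. Run the pool tasks in turn on one more processor during the second half. The number of processors used is
\[
K+a+1\le(4224+64+1)\,s^2d^2\lceil\log m\rceil\le m .
\]
Lemma~\ref{lem:table} applies at speed $1$.

\emph{Infeasibility at speed $s$.} Suppose that a $d$-distributed schedule meets all deadlines, and fix a job of the main task. There are at most $m^d$ nonempty sets of at most $d$ processors. Hence some $a$ pool resources have the same set of homes. Their burst takes time at least $a/(2d)$, so it is $32s$-slow.

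If $\Gamma$ or $\Gamma'$ is $32s$-slow, then $[\Gamma,\dots,\Gamma,\Gamma',\dots,\Gamma']$ is $16s$-slow. By Lemma~\ref{lem:amplify}, the label of the parent is again $32s$-slow. By induction, so is the label of the root. The job thus takes time at least $32sB^K$, while its relative deadline is $4sB^K$. Contradiction.
\end{proof}

The unit-speed scheduler in this proof is online and federated, and it executes every request locally. The separation is therefore caused by remote execution alone.

\subsection{Federated Scheduling}
Under federated scheduling, the initial delay comes from a task that is given too few processors.

\begin{theorem}
\label{thm:fed}
Let $s\ge1$ be an integer with $m\ge64s\lceil\log m\rceil$. There is a feasible set of fork-join tasks that has no federated schedule meeting all deadlines at speed $s$ under synchronous periodic arrivals. Hence federated scheduling needs speedup $\Omega(m/\log m)$ under every locking protocol.
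\end{theorem}
\begin{proof}
Let $D=\lceil\log m\rceil$, $K=32sD$ and $B=128sm$. Start from a burst of $32s$ non-critical vertices and apply $\Gamma\mapsto\Gamma^+$ exactly $D$ times. Take $m$ tasks with the resulting DAG and period $2mB^K$, together with the $K$ clocks. By Lemma~\ref{lem:reference}, the $m$ tasks can take turns on $32s$ processors in a cycle of length $mB^K$. Since $K+32s\le m$, the task set is feasible by Lemma~\ref{lem:table}.

Suppose that a federated schedule meets all deadlines at speed $s$. The $m$ tasks cannot all own two or more processors. So one of them executes its non-critical vertices one at a time, and in a job of that task the burst is $16s$-slow. Since $16s\,2^{D-1}\le B/8$, Lemma~\ref{lem:amplify} applies $D$ times. The job takes time at least $16s\,2^DB^K$, which exceeds its relative deadline $2smB^K$. Contradiction.
\end{proof}

\section{Upper Bound on Speedup}
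\label{sec:upper}
In this section we show that the exponent $1/2$ in Theorem~\ref{thm:lower} is optimal.

\begin{theorem}
\label{thm:upper}
Every feasible task set has an assignment of one home to each resource and a table-driven online distributed scheduler that meets all deadlines at speed $O(\sqrt{m\log m/\log\log m})$. The implied constant is absolute. No bound on the size of the table is claimed.
\end{theorem}

We choose homes at random and slow down a feasible schedule wherever requests collide. In the rare stretches that become too long, tasks of short period would miss their deadlines, so we insert additional jobs for them. Insertions lengthen the stretch and can force further insertions at larger time scales. We arrange that this compounds at most $m$ times, each time by a factor close to $1$.

\subsection{Frames and Windows}
\label{sec:frames}
Let $b=32$ and $c=4b^2$. Choose the time unit so that every WCET is at least $2b^2$. The \emph{level} of $\tau_i$ is the integer $k_i\ge1$ with $b^{k_i-1}<T_i\le b^{k_i}$. Let $K$ now denote the largest level. For $0\le k\le K$, a \emph{frame of level $k$} is an interval $[jb^k,(j+1)b^k)\subseteq[0,b^K)$ with $j$ an integer. Any two frames are nested or disjoint.

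Releasing each $\tau_i$ at the multiples of $b^{k_i}$ is legal. Hence there is a schedule $S$ on $[0,b^K)$ that executes one job of $\tau_i$ in each frame of level $k_i$. An \emph{operation} is a vertex of one of these jobs. We give each non-critical vertex of each task a private resource, so that every operation has a resource. Clearly $S$ respects mutual exclusion on these resources too.

We first replace $S$ by a system of short windows.

\begin{lemma}
\label{lem:windows}
Each operation $x$ can be given a frame $I_x$ of level at least $1$, its \emph{window}, and a set $E_x\subseteq I_x$, with the following properties.
\begin{itemize}
\item[(W1)] $I_x$ lies in the frame of the job of $x$. If $x$ precedes $y$, then $I_x$ lies before $I_y$. Operations on the same resource have disjoint windows.
\item[(W2)] $2b|I_x|\le C_x\le c|E_x|$, and every time belongs to at most $5m$ of the sets $E_x$.
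\item[(W3)] Every task that uses the resource of $x$ has a level greater than the level of $I_x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $J_x$ be a largest frame within the holding interval of $x$ in $S$. The holding interval is shorter than $2b|J_x|$, since otherwise it would contain a larger frame. In particular, $C_x<2b|J_x|$. If $J_x\subseteq F$ for a frame $F$, then $x$ executes within distance $2b|F|$ of $F$. Therefore
\begin{equation}
\label{eq:packing}
\sum_{J_x\subseteq F}C_x\le(4b+1)m|F|\le5bm|F| .
\end{equation}

The length of $I_x$ will be the power of $b$ in $(C_x/(2b^2),C_x/(2b)]$. It is at least $b$ and less than $|J_x|$. We choose $E_x\subseteq I_x\subseteq J_x$ in non-decreasing order of $|J_x|$. An earlier set $E_y$ meets $J_x$ only if $J_y\subseteq J_x$. By Eq.~(\ref{eq:packing}), these sets have total measure at most $5m|J_x|/2$. So at least half of $J_x$ is covered fewer than $5m$ times. By averaging, the same holds for some frame $I_x\subseteq J_x$ of the required length. Let $E_x$ be the part of $I_x$ covered fewer than $5m$ times. Then $C_x<2b^2|I_x|\le c|E_x|$, which gives (W2). Property (W1) holds because windows lie within holding intervals.

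For (W3), suppose that a task of level $j$ uses the resource of $x$ and $|I_x|\ge b^j$. Then $I_x$ contains a frame of level $j$. It thus contains the window of an operation $y$ of that task on the same resource. By (W1), $y=x$. But $|I_y|<C_y\le b^j$. Contradiction.
\end{proof}

\subsection{Resource Partitioning}
Assign each resource an independent, uniformly random home. Let $\mu(t)$ be the largest number of operations $x$ with $t\in E_x$ that have a common home, or $1$ if there are none. At most $5m$ operations have $t\in E_x$, and their resources are distinct. Hence, for every integer $y\ge2$,
\begin{equation}
\label{eq:tail}
\Pr[\mu(t)\ge y]\le m\binom{5m}{y}m^{-y}\le m(5\mathrm{e}/y)^y .
\end{equation}
It follows that $\mathbb{E}\,\mu(t)\le\lambda$ for some $\lambda=O(\log m/\log\log m)$ that depends only on $m$. We set
\begin{gather*}
\theta=2c\lambda+1,\qquad A=\sqrt{1000\,c\,\theta m},\\
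\delta=56\theta/A,\qquad g=(1+2\delta)^m .
\end{gather*}
The speed in Theorem~\ref{thm:upper} will be $O(A)$. As the theorem is asymptotic, we may assume that $m$ is large enough that
\begin{equation}
\label{eq:large}
\theta\le A/200,\quad A\ge56c,\quad 40cAm^2\le2^{A/(4c)} .
\end{equation}
Then $\delta\le1$ and $g\le\mathrm{e}^{2\delta m}=\mathrm{e}^{0.112A/c}\le2^{A/(4c)}$.

For a frame $F$, let $W(F)$ be the total WCET of the operations with windows in $F$. By (W2), $W(F)\le5cm|F|$, and so
\begin{equation}
\label{eq:work}
\delta W(F)\le A|F| .
\end{equation}
Let $f(t)=2c\mu(t)$, and define the \emph{excess} $\xi(F)=\int_F(f-A)_+$. A frame is \emph{suspect} if $g\,\xi(F)>|F|$. Let $\Omega$ be the union of the suspect frames, and put
\begin{gather*}
r(F)=\int_F(f+A\mathbf{1}_\Omega),\\
\psi=f+3A\mathbf{1}_\Omega+g(f-A)_+ .
\end{gather*}
Intuitively, $r(F)$ is the time given to $F$ before insertions, and $\int_F\psi$ bounds the time after them. By (W2), each processor $\wp$ satisfies
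\begin{equation}
\label{eq:load}
\sum_{I_x\subseteq F,\ x\text{ has home }\wp}C_x\le c\int_F\mu\le r(F)/2 .
\end{equation}

\begin{lemma}
\label{lem:homes}
The homes can be chosen so that every level $k$ has a frame $F_k^*$ with $\int_{F_k^*}\psi\le\theta b^k$.
\end{lemma}
\begin{proof}
Let $F=[0,b^K)$. The maximal suspect frames are disjoint, so $|\Omega|\le g\,\xi(F)$. Hence $\int_F\psi\le\int_Ff+4Ag\,\xi(F)$. We have $f\le10cm$ and $A/(2c)\ge28>10\mathrm{e}$. Thus Eq.~(\ref{eq:tail}) gives
\[
\mathbb{E}\,(f(t)-A)_+\le10cm^2\,2^{-A/(2c)} .
\]
By Eq.~(\ref{eq:large}) and the bound on $g$, the expectation of $\int_F\psi$ is at most $(2c\lambda+1)|F|=\theta|F|$. Fix homes that attain this bound, and average over the frames of each level.
\end{proof}

These homes are fixed from now on. Since $\theta<3A$, no $F_k^*$ is contained in $\Omega$.

\subsection{Tables and Blocks}
A \emph{table} $X$ is a schedule of finite length $|X|$ for copies of operations. Each copy executes completely within the table and on its home, and mutual exclusion holds. A table may contain incomplete jobs. Any concatenation of tables is a table. We use the following terms.
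\begin{itemize}
\item A \emph{$j$-round} is a subinterval of a table that contains, for each task of level $j$, copies of all operations of one job in an order that respects precedence.
\item A table is \emph{$j$-regular} if its time interval can be partitioned into $j$-rounds of length at most $256Ab^j$. Other copies may cross the boundaries of this partition.
\item A \emph{block of rank $k$} is a table of length at most $256Ab^k$ that is $j$-regular for all $j\le k$. It is \emph{full} if its length is at least $Ab^k$.
\item A table is \emph{half idle} if each processor is busy for at most half of its length.
\end{itemize}
Concatenation preserves $j$-regularity. So does adding a copy in idle time, or deleting the copies of tasks whose level is not $j$.

Next, we mark some levels as \emph{cuts}. Give task $\tau_i$ the weight $C_i/b^{k_i}$. Since $S$ exists, the total weight is at most $m$. Level $0$ is a cut. Going upward, mark a level as a cut when the weight of the tasks above the previous cut, up to and including this level, first exceeds $1$. There are at most $m$ cuts. For $k\ge1$, let $\kappa(k)$ be the largest cut below $k$. Then
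\begin{equation}
\label{eq:band}
\sum_{\kappa(k)<k_i<k}C_i/b^{k_i}\le1 .
\end{equation}
Let $g_k=(1+2\delta)^\nu$, where $\nu$ is the number of cuts below $k$. Thus $g_0=1$, $g_k=(1+2\delta)g_{\kappa(k)}$, and $g_k\le g$.

\begin{lemma}
\label{lem:main}
Every frame $F$, of level $k$, has a table $X(F)$ that is a concatenation of blocks of rank $k$ and has the following properties.
\begin{itemize}
\item[(P1)] It contains one \emph{original} copy of each operation $x$ with $I_x\subseteq F$. If $I_x$ lies before $I_y$, the original of $x$ completes before that of $y$ starts. All other copies, the \emph{extras}, belong to tasks of level at most $k$.
\item[(P2)] $|X(F)|\ge r(F)$, and the extras use each processor for at most $(|X(F)|-r(F))/2$ time.
\item[(P3)] $|X(F)|\le2A|F|+\delta W(F)+g_k\,\xi(F)$.
\item[(P4)] $|X(F)|\le\int_F\psi$.
\item[(P5)] If $F\subseteq\Omega$, all its blocks are full. Otherwise it is a single block.
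\end{itemize}
\end{lemma}

The lemma is proved in Sect.~\ref{sec:merge} and~\ref{sec:build}. It implies the theorem as follows.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Repeat $X([0,b^K))$ forever. For each $j\le K$, every interval of length $512Ab^j$ contains a $j$-round. Since $b^{k_i}<bT_i$, Lemma~\ref{lem:table} applies with $s=512bA=O(\sqrt{m\lambda})$.
\end{proof}

\subsection{Merging Blocks}
\label{sec:merge}
The next lemma serves all levels between $\kappa(k)$ and $k$ at once. Its cost does not depend on the number of these levels. The tasks of these levels have small total weight, so the frame $F_k^*$ can be cut into many pieces without splitting any of their windows. We spread the tables of the pieces among the given blocks.

\begin{lemma}
\label{lem:merge}
Suppose that tables as in Lemma~\ref{lem:main} exist for $F_k^*$ and for all frames of level less than $k$. Let $Y$ be a concatenation of full blocks with
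\[
Ab^k\le|Y|\le32Ab^k .
\]
Let their ranks be at most $k$ and, if $k\ge1$, at least $\kappa(k)$. Then $Y$ can be turned into a full block of rank $k$ by inserting tables before, between and after its blocks. The inserted tables are half idle, contain only tasks of level at most $k$, and have total length at most $7\theta|Y|/A$.
\end{lemma}
\begin{proof}
For $k=0$ nothing has to be inserted. Let $k\ge1$, $\kappa=\kappa(k)$ and $F=F_k^*$. By (P2) and Eq.~(\ref{eq:load}), all available tables $X(\cdot)$ are half idle.

\emph{Caps.} For $j\le k$, let $Z_j$ be $X(F_j^*)$ with the tasks of level above $j$ deleted. By (P4) and (P5), it is a block of rank $j$ and length at most $\theta b^j$. The \emph{cap of rank $j$} is the concatenation $Z_jZ_{j-1}\cdots Z_0$. It is a $j$-round of length at most $2\theta b^j$.

\emph{Pieces.} Call a task \emph{intermediate} if its level is strictly between $\kappa$ and $k$. Call a frame $J\subseteq F$ \emph{dense} if $\int_J\psi>4\theta|J|$. Consider the following frames in $F$: (i) the frames of level $\kappa$, (ii) the dense frames, and (iii) the windows of intermediate tasks. The maximal ones among them are the \emph{pieces}. They partition $F$, and their levels lie in $[\kappa,k)$. A piece is \emph{small} if its level is $\kappa$.

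The dense frames cover at most $|F|/4$ by Lemma~\ref{lem:homes}. The windows in (iii) cover at most $|F|/(2b)$ by (W2) and Eq.~(\ref{eq:band}). Hence there are at least $b^{k-\kappa}/2$ small pieces. Moreover, if a frame $J\subsetneq F$ is a union of pieces, then its parent frame is not dense, and so
\begin{equation}
\label{eq:local}
\int_J\psi\le4b\theta|J|=128\theta|J| .
\end{equation}
For each piece $P$, take $X(P)$ with the tasks of level above $k$ deleted. The \emph{rank} of this piece table is the level of $P$.

\emph{Interleaving.} Arrange the piece tables in time order, and number the small pieces $0,1,\dots$ in that order. A block that starts at offset $y$ in $Y$ is \emph{attached} to small piece number $\lfloor y/(64Ab^\kappa)\rfloor$. This piece exists because $y<32Ab^k$. Put the attached blocks directly after the table of their piece, in their order in $Y$. Call the piece tables and the blocks of $Y$ \emph{items}. Finally, put a cap of rank $k$ at the start, and follow each item by a cap of its own rank.

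\emph{Length.} The first cap has length at most $2\theta b^k$. The piece tables have total length at most $\theta b^k$ by (P4), and their caps at most $2\theta b^k$. Since the blocks of $Y$ are full, their caps have total length at most $2\theta|Y|/A$. In all we insert at most
\[
5\theta b^k+2\theta|Y|/A\le7\theta|Y|/A .
\]
The result has length between $Ab^k$ and $64Ab^k$ and contains $Z_k$, so it is $k$-regular.

\emph{Regularity for $j<k$.} The items of rank at least $j$ are $j$-regular, and so are the tables $Z_i$ with $i>j$ in the caps. The rest of the table splits into \emph{stretches}. Each stretch starts with $Z_j\cdots Z_0$ and continues with zero or more items of rank less than $j$ and their caps. It remains to partition each stretch into short $j$-rounds. If $j\le\kappa$, a stretch contains no items and we are done. Let $\kappa<j<k$.

Assign each item of a stretch to the frame $J$ of level $j$ that contains its piece, or the piece to which it is attached. This frame is a union of pieces. The items of the stretch assigned to $J$ are consecutive. Together with their caps they form a \emph{group}.

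The piece tables of a group and their caps have length at most $130\theta b^j$, by (P4) and Eq.~(\ref{eq:local}). The frame $J$ contains at most $b^{j-\kappa}$ small pieces, so the offsets in $Y$ of the blocks of the group differ by at most $64Ab^j$. The last of these blocks has rank less than $j$, and thus length at most $256Ab^{j-1}=8Ab^j$. Hence the blocks have total length at most $72Ab^j$, and their caps at most $144\theta b^j$. By Eq.~(\ref{eq:large}), the group has length at most
\[
(72A+274\theta)b^j\le74Ab^j .
\]

A group that is neither first nor last in its stretch contains the tables of all pieces of its frame $J$. The tasks of level $j$ are intermediate, so every window of their jobs in $J$ lies within one of these pieces. By (W1) and (P1), the group is a $j$-round. Join the first group to the initial $j$-round $Z_j\cdots Z_0$. If the last group differs from the first, join it to the part before it. All parts are now $j$-rounds of length at most $(2\theta+148A)b^j\le256Ab^j$.
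\end{proof}

\subsection{Constructing the Tables}
\label{sec:build}
\begin{proof}[Proof of Lemma~\ref{lem:main}]
We use induction on $k$.

\emph{Level $0$.} No window and no task has level $0$. Let $X(F)$ be an empty table of length $r(F)\le2A+\xi(F)$. If $r(F)>256A$, divide it into blocks of length between $128A$ and $256A$. This happens only if $F$ is suspect. Properties (P1)--(P5) are immediate.

Now let $k\ge1$ and $\kappa=\kappa(k)$. All levels $j\in(\kappa,k]$ have $\kappa(j)=\kappa$. For a frame $J$ of such a level, define
\[
L(J)=\sum_{U\subseteq J,\ U\text{ of level }\kappa}|X(U)| .
\]
Let $W'(J)$ be the total WCET of the operations whose windows lie in $J$ and have level above $\kappa$. Summing (P3) over the frames $U$ gives
\begin{equation}
\label{eq:L}
L(J)\le2A|J|+\delta\bigl(W(J)-W'(J)\bigr)+g_\kappa\,\xi(J).
\end{equation}
Call $J$ \emph{congested} if $L(J)>6A|J|$. In that case Eqs.~(\ref{eq:work}) and~(\ref{eq:L}) give $L(J)<L(J)/2+g_\kappa\,\xi(J)$, that is,
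\begin{equation}
\label{eq:congested}
L(J)<2g_\kappa\,\xi(J).
\end{equation}
In particular, a congested frame is suspect, and $F_k^*$ is not congested. As part of the induction we prove that every congested frame satisfies
\begin{equation}
\label{eq:cost}
|X(J)|\le(1+\delta)L(J)+\delta W'(J).
\end{equation}
We treat the uncongested frames of level $k$ first, so that $X(F_k^*)$ is available for the congested ones.

\emph{Case (I): $F$ is not congested.} Concatenate the tables of the $b$ child frames of $F$. Then execute each operation $x$ with $I_x=F$ in idle time on its home. There is enough idle time by (P2) and Eq.~(\ref{eq:load}). No other original uses the resource of $x$, by (W1), and no extra does, by (W3). So the result $X(F)$ is a table, and (P1) and (P2) hold.

Let $\mathcal{J}$ be the set of maximal congested frames in $F$ with levels in $(\kappa,k]$. An uncongested frame adds nothing to the lengths of its children. Hence Eq.~(\ref{eq:cost}) gives
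\begin{equation}
\label{eq:sum}
|X(F)|\le L(F)+\delta W'(F)+\delta\sum_{J\in\mathcal{J}}L(J).
\end{equation}
The right side is at most $2L(F)+A|F|\le13A|F|$. The table is a $k$-round by (W1) and (P1), and it is $j$-regular for $j<k$ by induction. Thus it is a single block of rank $k$. If $F\subseteq\Omega$, it is full because $r(F)\ge A|F|$. This proves (P5).

By Eq.~(\ref{eq:congested}), the last term of Eq.~(\ref{eq:sum}) is at most $2\delta g_\kappa\,\xi(F)$. Together with Eq.~(\ref{eq:L}) and $g_k=(1+2\delta)g_\kappa$, this gives (P3). Property (P4) follows by summing over the children.

\emph{Case (II): $F$ is congested.} Concatenate the tables $X(U)$ of the frames $U\subseteq F$ of level $\kappa$. Since $F\subseteq\Omega$, this is a sequence of full blocks of rank $\kappa$, which we call the \emph{initial blocks}. We add the missing originals in non-decreasing order of window level. When adding $x$, we shall merge only blocks that stem from $I_x$, and only into a full block whose rank is less than the level of $I_x$. The operation $x$ will be placed within one block that stems from $I_x$.

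Consider the next operation $x$, and let $j\in(\kappa,k]$ be the level of $I_x$. Every window treated earlier lies in $I_x$ or is disjoint from it. So the current blocks that contain the initial blocks of $I_x$ form a consecutive sequence $Y_x$, which contains no other initial block. The ranks in $Y_x$ lie in $[\kappa,j)$. Its originals are exactly those placed so far with windows in $I_x$, and its extras belong to tasks of level less than $j$. By (W1) and (W3), no copy in $Y_x$ uses the resource of $x$. Placing $x$ anywhere in $Y_x$ therefore respects mutual exclusion and the order required by (P1).

All tables inserted so far are half idle. With (P2) for the frames $U$, this shows that the extras in $Y_x$ use the home of $x$ for at most $(|Y_x|-r(I_x))/2$ time. By Eq.~(\ref{eq:load}), the originals use it for at most $r(I_x)/2-C_x$ time. Hence its idle time in $Y_x$ is at least
\begin{equation}
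\label{eq:idle}
|Y_x|/2+C_x .
\end{equation}

If one block of $Y_x$ has idle time at least $C_x$ on this processor, place $x$ there. Otherwise, split $Y_x$ from the left into minimal runs of blocks with idle time at least $C_x$. We obtain $N\ge1$ runs, each with idle time less than $2C_x$, and a remainder with idle time less than $C_x$. By Eq.~(\ref{eq:idle}), $|Y_x|<4NC_x$. So some run $R$ has $|R|<4C_x$.

Let $i$ be the least integer that is at least every rank in $R$ and satisfies $|R|\le32Ab^i$. Then $|R|\ge Ab^i$. Indeed, either $R$ contains a full block of rank $i$, or $|R|>32Ab^{i-1}=Ab^i$. It follows that
\[
Ab^i<4C_x\le4cb^j\le Ab^j,
\]
so $i<j$. Apply Lemma~\ref{lem:merge} to turn $R$ into a full block of rank $i$. This is allowed since $\kappa(i)\le\kappa$ for $1\le i\le k$. Place $x$ in the idle time of the new block. The length has grown by at most $28\theta C_x/A$.

When all originals are placed, the total length lies between $L(F)>Ab^k$ and $L(F)+28\theta W'(F)/A$. Every block has rank less than $k$, and thus length at most $8Ab^k$. Split the sequence into minimal runs of length at least $Ab^k$, and join the remainder to the last run. Each run has length at most $10Ab^k$. Turn each run into a full block of rank $k$ by Lemma~\ref{lem:merge}, and let $X(F)$ be the result. Properties (P1), (P2) and (P5) hold by construction, and
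\[
|X(F)|\le\Bigl(1+\frac{7\theta}{A}\Bigr)\Bigl(L(F)+\frac{28\theta}{A}W'(F)\Bigr).
\]
Since $\delta=56\theta/A\le1$, this implies Eq.~(\ref{eq:cost}). Eqs.~(\ref{eq:L})--(\ref{eq:cost}) give (P3). Finally, (P3) and Eq.~(\ref{eq:work}) give $|X(F)|\le3A|F|+g\,\xi(F)$. As $F\subseteq\Omega$, this implies (P4).
\end{proof}

\section{Bounded Period Ratios}
\label{sec:ratio}
Amplification needs widely spread periods. Let $\Delta=\max_iT_i/\min_iT_i$.

\begin{theorem}
\label{thm:ratio}
Every feasible task set has a table-driven online distributed scheduler that meets all deadlines at speed $O(\log M/\log\log M)$, where $M=32m\Delta$. Speed $\Omega(\log m/\log\log m)$ is necessary already for $\Delta=1$. Hence, for each fixed $\alpha\ge0$, the speedup of distributed locking on task sets with $\Delta\le m^\alpha$ is $\Theta(\log m/\log\log m)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take the schedule $S$ of Sect.~\ref{sec:frames} and independent random homes. Let $\mu_S(t)$ be the largest number of operations that execute at time $t$ in $S$ and have a common home. Divide $S$ into intervals on which it is constant. Stretch each interval by the factor $\mu_S$, and run its work on the homes in turn. This preserves precedence and mutual exclusion, and a frame $F$ gets length $\int_F\mu_S$.

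At most $m$ operations execute at a time, on distinct resources. With $z=\ln M$ we obtain
\[
\mathbb{E}\,z^{\mu_S(t)}\le m\bigl(1+(z-1)/m\bigr)^m\le mM .
\]
By the inequalities of Jensen and Markov, the average of $\mu_S$ over a given frame exceeds $y$ with probability at most $mMz^{-y}$. The lowest task level has fewer than $32\Delta$ frames. For $y=3\ln M/\ln\ln M$ we have $M^2z^{-y}<1$. So for some choice of homes, the average is at most $y$ on all these frames, and hence on all larger frames. Lemma~\ref{lem:table} applies with $s=2by$.

\emph{Lower bound.} Take $2m^2$ resources, and let $N=(2m^2)^m$. A fork-join task has one stage for each of the $N$ sequences of $m$ resources. The stage has one unit critical section for each distinct resource in its sequence. For each resource, add a task with one unit critical section on it. All periods are $4N$. One job of every task fits in time $N+2m\le2N$, so the task set is feasible by Lemma~\ref{lem:table}.

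Fix any homes. Grouping the resources of each home into cells of size $m$ leaves fewer than $m^2$ resources over. So the resources can be partitioned into $2m$ cells of size $m$, at least $m$ of which have a single home. A uniformly random sequence throws $m$ balls into these $2m$ cells. The expected maximum load $\beta$ is $\Theta(\log m/\log\log m)$~\cite{gonnet}. By symmetry, the expected maximum over the cells with a single home is at least $\beta/2$. The expected number of repeated entries in the sequence is at most $\binom m2/(2m^2)\le1/4$. A job of the fork-join task thus takes time at least $N(\beta/2-1/4)$. This must be at most $4Ns$, so $s=\Omega(\beta)$.
\end{proof}

If all resources are given the same home, the stretching in this proof yields a uniprocessor scheduler at speed $2bm$. Such a scheduler is federated. Theorem~\ref{thm:fed} is therefore tight up to a factor $O(\log m)$.

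\section{Discussions}
\label{sec:discussions}
The analysis of DPCP-p~\cite{dpcpp} concentrates on heavy tasks. Theorem~\ref{thm:lower} also holds when all tasks are heavy at unit speed, if the constant $4300$ is multiplied by $4$ and the single-vertex condition is dropped. The main task is already heavy. Give clock $k$ three more independent non-critical vertices of length $B^k$. Unite the pool tasks into one task, and give it three more independent non-critical vertices of length $2B^K$. Each new vertex runs on a processor of its own in the unit-speed schedule, and the infeasibility argument is unchanged.

Yang et al.\ leave open how light tasks with shared resources are best handled under federated scheduling. Theorem~\ref{thm:fed} limits what any answer can achieve against an unrestricted scheduler. In the worst case it is within a logarithmic factor of using one processor only.

The lower bounds are asymptotic and have large constants. They do not conflict with the experiments in~\cite{dpcpp}, where $m\le32$ and $\Delta\le100$. Theorem~\ref{thm:ratio} shows that a loss of $m^\varepsilon$, for fixed $\varepsilon>0$, requires $\log\Delta=\Omega(m^\varepsilon)$.

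Theorems~\ref{thm:upper} and~\ref{thm:ratio} measure the cost of the distributed framework itself. They start from a feasible schedule, which we do not compute efficiently, and they give no guarantee for the priority ceiling rules of DPCP-p. A gap of $O(\log m/\sqrt{\log\log m})$ remains between Theorems~\ref{thm:lower} and~\ref{thm:upper}. We also do not know the cost of distributed locking for sequential tasks with many critical sections, since the proof of Theorem~\ref{thm:lower} needs the joins of the main task.

\section{Related Work}
\label{sec:related}
Distributed real-time locking goes back to Rajkumar et al.~\cite{dpcp}. Brandenburg~\cite{b14} proved lower and upper bounds on priority-inversion blocking for distributed protocols. Those bounds measure blocking, whereas ours compare with a feasible schedule. The constant speedup factors of Huang et al.~\cite{rop} and von der Br\"uggen et al.~\cite{rop6} are the closest positive results. They come with efficient algorithms, but assume sequential jobs with one critical section. The dependency graph approach~\cite{dga,dgamulti} precomputes the order of critical sections, as our tables do. Its guarantees for several critical sections come from job shop algorithms and concern sequential tasks.

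For parallel tasks, Dinh et al.~\cite{dinh} and Jiang et al.~\cite{jiang} analyzed local execution of requests, and Yang et al.~\cite{dpcpp} analyzed remote execution. All three use federated scheduling. Chen~\cite{chen} showed that federated scheduling needs speedup $\Omega(\min\{m,n\})$ for independent tasks with constrained deadlines. Theorem~\ref{thm:fed} shows that shared resources cause almost the same loss with implicit deadlines. For independent jobs on identical processors, migration can be removed with constant resource augmentation~\cite{kp,mz}. Theorem~\ref{thm:lower} shows that no constant speedup removes the migration of shared resources.

Several ingredients come from other areas. Jobs with widely different frequencies were used for shop scheduling lower bounds by Feige and Scheideler~\cite{fs} and by Mastrolilli and Svensson~\cite{ms}, and our clocks follow that idea. Random placement of shared data on modules, and the pigeonhole argument against fixed placements, are familiar from simulations of shared memory~\cite{mv}. Theorem~\ref{thm:ratio} adapts that reasoning. The choice of the sets $E_x$ and the use of maximal suspect and dense frames are standard devices of dyadic analysis~\cite{ln}. To our knowledge, the amplification tree of Sect.~\ref{sec:lower} and the insertion scheme of Sect.~\ref{sec:upper} are new.

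\section{Conclusion}
For sporadic implicit-deadline DAG tasks with non-nested critical sections, binding each resource to one processor costs a speedup of $m^{1/2+o(1)}$ in the worst case. The cost is $\Theta(\log m/\log\log m)$ when the period ratio is polynomial in $m$. Federated scheduling of such tasks costs $m^{1-o(1)}$ in the worst case under every locking protocol. It remains to find efficient distributed protocols that approach these bounds, and to settle the case of sequential tasks with many critical sections.

\end{document}
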